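# The Exact Price of Unknown Learning Curves in Combinatorial Rising Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial rising bandit (CRB), a learner repeatedly plays a super arm whose base arms improve with use, such as a route built from reusable skills. Existing guarantees require concave learning curves, a fixed family of super arms, and fast saturation of every base arm. We drop all three requirements and determine, for every combinatorial structure, the optimal competitive ratio between the learner's additive loss and the loss of the optimal policy. The ratio is exactly $\kappa$, the size of the largest minimal cut of the family. Noise and changing families do not raise it, and concavity and randomization do not lower it.

We also characterize the optimal high-probability ratio against a benchmark whose arms improve $s$ times more slowly. For paths, matroids and assignments it is exactly $1+(\kappa-1)/s$. On these structures, a single policy therefore attains the optimal order $\Theta(\kappa^b)$ for power-law learning curves with unknown exponent $b$. Our upper bounds come from one algorithm, Combinatorial Rising Primal–Dual (CRPD), which also handles plans that stop at their first failed skill.

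## 1 Introduction

Many sequential decisions are assembled from reusable parts: a route from links, a robot's plan from skills, an assignment from worker–task pairs. Combinatorial bandits model the parts as base arms and their feasible combinations as super arms (Chen et al., 2013). When the parts improve with practice, playing one super arm also trains every super arm that overlaps it.

Song et al. (2026) introduced the CRB framework to study this shared improvement. Suppose that every learning curve is concave, with increments at most $(n+1)^{-c}$ for some $c>1$. Their algorithm CRUCB then has regret $\tilde O(T^{2/3}+T^{1/c})$. Without a growth restriction, they show that regret is linear. Their main application falls outside this theory, since its curves are not concave and a failed skill ends the episode. They also leave open the case of feasible actions that change over time.

When regret must be linear, one can still ask for a multiplicative guarantee. For single plays with concave curves, the optimal ratio of *rewards* is known up to constants (Patil et al., 2023; Blum & Ravichandran, 2025; Li, 2026). These results do not address overlapping actions. Appendix A gives a detailed comparison.

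We ask how much a learner must lose by not knowing the curves, as a function of how the super arms overlap. We measure this by the ratio of *losses*, such as delays or failures. As a toy example, take two chains of $L$ stages, where a path selects one edge per stage. The first has two parallel edges in every stage. The second has $L+1$ parallel edges in one stage and a single edge in each of the others. Both have $2L$ base arms and super arms of size $L$, so existing CRB bounds treat them alike. The first has $2^L$ paths, yet its optimal ratio is $2$. The second has only $L+1$ paths, and its optimal ratio is $L+1$.

Our algorithm, CRPD, never extrapolates a curve. It keeps a price for each base arm and plays a cheap super arm. It then lowers the prices of unplayed arms in proportion to their weight in a dual solution that justified the choice. Exploration is thus spent only on arms that block a better plan.

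The paper makes three contributions:

- We characterize the optimal ratio for every family and every speed by a one-round optimization problem, and solve that problem in closed form for the standard structures (Section 3).
- We give an algorithm that attains this ratio under noise, arbitrary rising curves and changing families (Section 4). We prove matching lower bounds, and tight bounds for power-law curves (Section 5).
- We derive regret bounds that depend on the curves of a single super arm, and determine the ratio under cascading feedback to within an additive one (Section 6).

## 2 Problem formulation

There are $K$ base arms. The $n$-th pull of arm $i$ yields an outcome $X_i(n)\in[0,1]$ with mean $\mu_i(n)$, and all outcomes are independent. We assume only the rising condition
$$\gamma_i(n):=\mu_i(n+1)-\mu_i(n)\ge 0 .$$
An instance is *concave* if each $\gamma_i$ is non-increasing, and *noiseless* if $X_i(n)=\mu_i(n)$. The mean loss and the cumulative loss of arm $i$ are
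$$\ell_i(n):=1-\mu_i(n),\qquad C_i(x):=\int_0^x \ell_i(\lceil u\rceil)\,du .$$

In round $t$, the learner is shown a nonempty family $\mathcal S_t$ of nonempty subsets of $[K]$. It plays some $S_t\in\mathcal S_t$ and observes the outcome of each arm in $S_t$. The sequence $(\mathcal S_t)$ is an arbitrary part of the instance. Policies may randomize and do not know the horizon $T$. If $N_{i,T}$ counts the pulls of arm $i$, the loss of a policy is
$$\mathrm{Loss}:=\sum_i C_i(N_{i,T}).$$
Its expectation equals the expected realized loss. For a vector $v$, we write $v(S)=\sum_{i\in S}v_i$.

**Benchmark.** For a *speed* $s\ge1$, let
$$\mathrm{OPT}_s:=\min_{S^*_1\in\mathcal S_1,\dots,S^*_T\in\mathcal S_T}\ \sum_i s\,C_i(N_i^*/s),\qquad N_i^*:=|\{t:i\in S_t^*\}| .$$
Then $\mathrm{OPT}:=\mathrm{OPT}_1$ is the loss of the optimal policy, which knows all curves and all future families. When all super arms have equal size, $\mathrm{Reg}:=\mathbb E[\mathrm{Loss}]-\mathrm{OPT}$ is the regret of Song et al. (2026) for additive rewards.

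For $s>1$, the benchmark needs $s$ pulls to gain what the learner gains in one. This inflates only its training cost: on stationary instances, $\mathrm{OPT}_s=\mathrm{OPT}$. Since each $C_i$ is concave and non-decreasing,
$$\mathrm{OPT}_s\le \mathrm{OPT}_{rs}\le r\,\mathrm{OPT}_s\qquad(r\ge1).\tag{1}$$

**Definition 1 (Optimal ratio).** Fix $K$, $s$ and a class of instances. Below, $a$ is a non-decreasing function with $a(x)=x^{o(1)}$ that does not depend on the instance.

- A ratio $\rho>0$ is *achievable in expectation* if, for some $a$, one policy satisfies $\mathbb E[\mathrm{Loss}]\le\rho\,\mathrm{OPT}_s+a(T)$ for every instance and every $T$.
- It is *achievable with high probability* if, for some $a$ and every $\delta\in(0,1]$, there is a policy that satisfies $\mathbb P(\mathrm{Loss}>\rho\,\mathrm{OPT}_s+a(T/\delta))\le\delta$ for every instance and every $T$.

In either sense, the optimal ratio is the infimum of the achievable ratios.

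## 3 Characterization of optimality

When families change, the optimal policy need not be constant, because it may invest in an arm for the sake of later tasks. Nevertheless, the optimal ratio is determined by a problem with a single round and no curves.

**Definition 2 (Certificate).** Fix a family $\mathcal S$, a speed $s$ and prices $p\in[0,1]^K$. Let $q$ be a distribution on $\mathcal S$ with marginals $g_i=\mathbb P_{S\sim q}(i\in S)$, and let $0\le v\le p$. The pair $(q,v)$ is a *$\rho$-certificate* for $p$ if
$$\sum_{i}\max\Big\{g_ip_i,\ \frac{v_i}{s}\Big\}\ \le\ \rho\,\min_{S\in\mathcal S}v(S).\tag{2}$$
It is *pure* if $q$ is a point mass. Let $\rho_s(\mathcal S)$ be the least $\rho$ such that every $p$ has a $\rho$-certificate.

The vector $v$ proves that every super arm costs at least $\min_S v(S)$. An arm that carries weight $v_i$ in this proof might improve, and the left side of (2) budgets $v_i/s$ for finding out.

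**Theorem 1.** *Let $s\ge1$ and let $\mathbb S$ be any nonempty set of families. Over instances with $\mathcal S_t\in\mathbb S$ for all $t$, the optimal high-probability ratio is exactly $\max_{\mathcal S\in\mathbb S}\rho_s(\mathcal S)$.*

Changing the family therefore costs nothing beyond the hardest fixed family. The proof is in Appendix B.1. We next compute $\rho_s$.

**Definition 3 (Cut number).** A *cut* of $\mathcal S$ is a set of base arms that meets every super arm. The *cut number* $\kappa=\kappa(\mathcal S)$ is the largest size of an inclusion-minimal cut.

For example, $\kappa=K-L+1$ for the family of all $L$-subsets. For spanning trees of the complete graph on $n$ vertices, $\kappa=\lfloor n^2/4\rfloor$. For a chain of stages, $\kappa$ is the width of the widest stage.

We call $\mathcal S$ *ideal* if every $v\ge0$ dominates $\min_Sv(S)$ times a convex combination of indicator vectors of minimal cuts. This is a form of the width–length property of Lehman (1979).

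**Theorem 2.** *(a) For every family and every $s\ge1$,*
$$1+\frac{\kappa-1}{s}\ \le\ \rho_s(\mathcal S)\ \le\ \min\Big\{\kappa,\ 1+\frac{K-1}{s}\Big\}.$$
*In particular, $\rho_1(\mathcal S)=\kappa$.*

*(b) We have $\rho_s(\mathcal S)=1+(\kappa-1)/s$ for each of the following:*

- *ideal families, including the source–goal paths of any directed or undirected graph;*
- *the bases of any matroid;*
- *all assignments of $m$ jobs to distinct workers among $n\ge m$.*

*All these upper bounds are attained by pure certificates.*

The proof is in Appendix B.2. In the closed-form cases, the two notions of optimal ratio agree.

**Corollary 1.** *For every fixed family, the optimal ratio against the optimal policy is exactly $\kappa$. For the families of Theorem 2(b), the optimal ratio at speed $s$ is exactly $1+(\kappa-1)/s$. Both statements hold in expectation and with high probability. The statements in expectation remain true on noiseless concave instances.*

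The closed form cannot replace Definition 2 for all families.

**Proposition 1.** *For each integer $m\ge2$, there is a family with $\kappa=3$ and $\rho_s\ge1+1/(4\sqrt s)$ at $s=m^2/4$.*

## 4 Proposed method: CRPD

CRPD maintains a price $p_i\in[0,1]$ for each base arm. In each round it asks a subroutine, `Certifier`, for a certificate and plays according to it. It then re-estimates the played arms and marks down the others.

> **Algorithm 1: Combinatorial Rising Primal–Dual (CRPD)**
>
> **Input:** speed $s\ge1$, window parameter $\varepsilon\in(0,\frac12]$, confidence $\delta\in(0,1]$.
>
> **Initialize:** $p_i\leftarrow0$ for all $i$.
>
> **For** $t=1,2,\dots$:
> 1. Observe $\mathcal S_t$. Let $(q,v)\leftarrow\texttt{Certifier}(\mathcal S_t,p,s)$, and let $g$ be the marginals of $q$.
> 2. Draw $S_t\sim q$ and play it.
> 3. For $i\in S_t$, set $p_i\leftarrow z_i(N_{i,t})$, defined in (3).
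> 4. For $i\notin S_t$, set $p_i\leftarrow p_i-(v_i/s-g_ip_i)_+/(1-g_i)$.

With pure certificates the algorithm is deterministic, and step 4 becomes $p_i\leftarrow p_i-v_i/s$.

**Estimation.** After $n$ pulls of arm $i$, let $\hat\ell_i(n)$ be the average of its last $h=\lceil\varepsilon n\rceil$ observed losses. Set
$$z_i(n):=\Big(\sqrt{\hat\ell_i(n)}-\sqrt{2\Lambda(n)/h}\Big)_+^2,\qquad \Lambda(n):=\ln\frac{4K^2sn^2}{\delta}.\tag{3}$$
This is a lower confidence bound on the recent mean loss. It uses the growing window of Metelli et al. (2022) but has no slope term, so it needs no concavity. On noiseless instances one may use $z_i(n)=\ell_i(n)$ instead.

**Certifier.** In general, the best certificate solves a linear-fractional program. The closed-form cases need only an oracle `Solver` that returns a minimum-weight super arm.

- *Raising cuts* gives a pure $\kappa$-certificate for every family. Start from $v=0$. While the set $\{i:v_i=p_i\}$ contains no super arm, choose a minimal cut in its complement, and raise $v$ uniformly on that cut until some $v_i$ reaches $p_i$. Return a super arm inside the final set. This is the rule of Bar-Yehuda & Even (1981), and it takes $O(K^2)$ calls.
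- *Lowering weights* gives the other certificates of Theorem 2. Return a cheapest super arm $S$. Start from $v=p$, and lower the coordinates one at a time as far as possible subject to $v\ge0$ and $\min_{S'}v(S')=p(S)$. This takes $K+1$ calls.

## 5 Competitive analysis

### 5.1 Upper bound of CRPD

**Theorem 3.** *Suppose that* `Certifier` *always returns a $\rho$-certificate, where $1\le\rho\le K$. Let $\beta:=32K\Lambda(T)\ln(eT)/\varepsilon$. For all rising curves, all sequences of families and all $T$, the following hold.*

*(a) On noiseless instances with $z_i=\ell_i$,*
$$\mathbb E[\mathrm{Loss}]\le\rho\,\mathrm{OPT}_s+K .$$

*(b) With the estimates (3),*
$$\mathbb E[\mathrm{Loss}]\le\rho\,\mathrm{OPT}_{s/(1-\varepsilon)}+K+2+\sqrt{\beta\,\mathbb E[\mathrm{Loss}]},\tag{4}$$
*and consequently $\mathbb E[\mathrm{Loss}]\le(1-\varepsilon)^{-2}\rho\,\mathrm{OPT}_s+O(\beta/\varepsilon)$.*

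*(c) With the estimates (3), with probability at least $1-3\delta$,*
$$\mathrm{Loss}\le\frac{1+\varepsilon}{(1-\varepsilon)^3}\,\rho\,\mathrm{OPT}_s+O\Big(\frac{\beta+sK^2\ln(1/\delta)}{\varepsilon}\Big).$$

The proof is in Appendix B.3. The bounds do not depend on the curves of arms that the benchmark never uses.

The speed is also a tool for competing with the true optimum. Learning curves are often modeled by power laws (Wright, 1936). For $b\in[0,1]$, let $\mathcal P_b$ be the class of instances with
$$\ell_i(n+1)\ge(1-b)\,C_i(n)/n\qquad\text{for all }i\text{ and }n\ge1 .$$
In this class, the average loss of an arm decays no faster than $n^{-b}$. The class $\mathcal P_0$ consists of the stationary instances, and $\mathcal P_1$ contains all instances.

**Corollary 2.** *Suppose that every $\mathcal S_t$ is as in Theorem 2(b) and has cut number at most $\kappa\le K$. Then CRPD with $s=\kappa$, $\varepsilon=1/(4\kappa)$ and $\delta=1$ satisfies*
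$$\mathbb E[\mathrm{Loss}]\le2\kappa^{b}\,\mathrm{OPT}+O\big(\kappa^2K\log^2(2KT)\big)$$
*on $\mathcal P_b$, simultaneously for all $b\in[0,1]$.*

### 5.2 Lower bounds of CRB

Each lower bound holds for every fixed family $\mathcal S$ and uses only noiseless instances. The first matches Theorem 3(c).

**Theorem 4 (General class).** *No ratio below $\rho_s(\mathcal S)$ is achievable with high probability.*

That proof uses curves that jump. For $1<c<2$, let $\mathcal A_c$ be the class of concave instances with $\gamma_i(n)\le(n+1)^{-c}$, studied by Song et al. (2026). The next bound holds even on this class, and even in expectation.

**Theorem 5 (Concave class).** *No ratio below $1+(\kappa-1)/s$ is achievable in expectation on $\mathcal A_c$.*

Finally, Corollary 2 is optimal within a factor of six, even among policies that know $b$.

**Theorem 6 (Power-law class).** *Let $s=1$ and $0\le b<1$. No ratio below $\kappa^b/3$ is achievable in expectation on $\mathcal P_b$.*

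The proofs are in Appendices B.4–B.6.

## 6 Applications

### 6.1 Regret with assumptions on a single super arm

Call arm $i$ *$c$-saturating* if $\gamma_i(n)\le(n+1)^{-c}$ for all $n$.

**Corollary 3.** *Fix $1<c<2$ and a family whose super arms all have size $L$. Run CRPD with $\varepsilon=\frac12$ and $\delta=1$.*

*(a) If some super arm consists of $c$-saturating arms with $\mu_i(n)\to1$, then $s=1$ gives*
$$\mathrm{Reg}=\tilde O(\kappa LT^{2-c}+K).$$

*(b) If the family is as in Theorem 2(b), and the best constant super arm consists of $c$-saturating arms, then*
$$\mathrm{Reg}=\tilde O\big(\kappa LT/s+Ls^{c-1}T^{2-c}+\sqrt{KLT}+K\big).$$

No curve has to be concave, and the remaining arms may rise arbitrarily. In part (a), where some plan can be mastered, CRPD does not know $c$, and its exponent $2-c$ is below the exponent $\max\{2/3,1/c\}$ of CRUCB. In part (b), the tuned speed $s=T^{1-1/c}$ gives the exponent $1/c$. We do not claim that part (b) is minimax optimal.

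### 6.2 Cascading feedback

In the navigation experiments of Song et al. (2026), a failed edge ends the episode. To model this, let outcomes be Bernoulli and let each super arm have an execution order. Its arms are pulled in that order until one fails. Later arms are neither observed nor trained. The loss is the number of failed rounds.

**Theorem 7.** *Fix any family. Let $F^*$ be the least expected number of failed rounds of an adaptive policy that knows the curves. A variant of CRPD fails in at most $(\kappa+1)F^*+K$ rounds in expectation. No ratio below $\kappa$ is achievable in expectation against $F^*$.*

The variant marks each arm that fails and plays only unmarked arms. Whenever the marked arms form a cut, it unmarks a minimal cut among them. Both applications are proved in Appendix B.7.

## 7 Conclusion

For additive losses, the price of not knowing the learning curves is the cut number of the action family. This holds with or without noise, concavity or a fixed family. On the standard structures, the price falls to $1+(\kappa-1)/s$ at speed $s$ and to $\Theta(\kappa^b)$ for power-law curves.

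Three questions remain. For $s>1$ and families outside Theorem 2(b), we determine the high-probability ratio, but only place the ratio in expectation between $1+(\kappa-1)/s$ and $\rho_s$. Under cascading feedback, the ratio lies between $\kappa$ and $\kappa+1$. Other non-additive objectives, such as $k$-MAX, are not covered.

---

# Appendix

- **Appendix A** relates the results to earlier work.
- **Appendix B** proves all theorems and corollaries, and Proposition 1.

## A Comparison with earlier work

**Regret.** Heidari et al. (2016), Metelli et al. (2022) and Fiandri et al. (2024) study single plays with concave curves. Song et al. (2026) extend optimistic linear extrapolation to super arms, with a bound governed by the largest increment among all base arms.

Extrapolation does not give a finite ratio. Consider two noiseless single arms with $\ell_1\equiv1/T$ and $\mu_2(n)=(1-n^{-1/2})/2$. After $n$ pulls of arm 2, its CRUCB index in round $t$ is at least $(t-n)\gamma_2(n)$. CRUCB therefore pulls it $\Omega(T^{2/3})$ times and loses at least $1/2$ each time. Here $\mathrm{OPT}\le1$, so CRPD loses at most $4$ by Theorem 3(a).

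**Reward ratios.** For single plays with concave curves and long horizons, the optimal reward ratio is $\Theta(K)$ for deterministic policies (Patil et al., 2023). For randomized policies it is $\Theta(\sqrt K)$ (Blum & Ravichandran, 2025; Li, 2026). Blum et al. (2025) refine this by a curvature exponent. Reward ratios and loss ratios do not imply each other. The former are informative when rewards are small, and the latter when the best plan has small loss. The proof of Theorem 6 adapts a construction from these papers, in which all arms but one stop improving.

**Online covering.** The closest precedent for our upper bound at $s=1$ is Koufogiannakis & Young (2013). They give a $\Delta$-competitive algorithm for online covering with a known submodular cost, when each constraint involves at most $\Delta$ variables. The cut number plays the role of $\Delta$. Their algorithm raises all variables of a violated constraint at rates computed from the cost function. A CRB learner does not know this function, observes it with noise, and can advance only one feasible super arm per round. Online buy-at-bulk network design (Chakrabarty et al., 2015) likewise assumes known costs.

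**Other sources of ideas.** Marking down unused items follows the Landlord caching algorithm (Young, 2002). Comparison with a weaker benchmark goes back to Sleator & Tarjan (1985) and Kalyanasundaram & Pruhs (2000). For single plays, a factor $K$ from equalizing cumulative losses appears in regret balancing (Abbasi-Yadkori et al., 2020). To our knowledge, the certificate characterization, the trade-off with speed, and the matching lower bounds for each family are new.

## B Proof of theorems

Throughout, $B$ is a minimal cut of size $\kappa$. By minimality, each $j\in B$ has a super arm $S^j$ with $S^j\cap B=\{j\}$.

### B.1 Proof of Theorem 1 and Corollary 1

We use Theorems 2–5, which are proved independently below.

Let $\rho=\max_{\mathcal S\in\mathbb S}\rho_s(\mathcal S)$. By Theorem 2(a), $1\le\rho\le K$. Run CRPD with $\rho$-certificates and confidence $\delta/3$. Theorem 3(c) with small $\varepsilon$ shows that every ratio above $\rho$ is achievable with high probability. Theorem 4, applied to a maximizing family, rules out every ratio below $\rho$. This proves Theorem 1.

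The high-probability claims of Corollary 1 follow from Theorems 1 and 2. The claims in expectation follow from Theorem 2, Theorem 3(b) with $\delta=1$, and Theorem 5. ∎

### B.2 Proof of Theorem 2 and Proposition 1

For fixed $p$, the pairs $(q,v)$ form a compact set, and both sides of (2) are continuous. The least $\rho$ in Definition 2 therefore exists as soon as some $\rho$ works.

**Lower bound.** Fix $j\in B$ and $\xi\in(0,1)$. Let $p_j=\xi$, let $p=1$ on the rest of $B$, and let $p=0$ elsewhere. Take a $\rho$-certificate and put $R=\min_Sv(S)$.

Since $g(B)\ge1$, the left side of (2) is positive, so $R>0$. The super arms $S^i$ show that $v_i\ge R$ for every $i\in B$. In particular $R\le\xi$. By (2), $1-g_j\le g(B\setminus\{j\})\le\rho\xi$. Using (2) again,
$$\rho R\ \ge\ g_j\xi+\frac{(\kappa-1)R}{s}\ \ge\ (1-\rho\xi)R+\frac{(\kappa-1)R}{s}.$$
Divide by $R$ and let $\xi\to0$.

**Raising cuts.** If $\{i:v_i=p_i\}$ contains no super arm, then its complement is a cut. Each step adds an arm to the set, so there are at most $K$ steps. A minimal cut is found by deleting arms one at a time, and each test is a `Solver` call with 0/1 weights.

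Let $y$ be the sum of the step sizes. Then $v([K])\le\kappa y$. Every super arm meets every raised cut, so $\min_{S'}v(S')\ge y$. The returned super arm has $v=p$ on it, so the left side of (2) is at most $v([K])$. This is a pure $\kappa$-certificate.

**Lowering weights.** Let $S$ be a cheapest super arm and let $R=p(S)$. To process coordinate $i$, set it to zero, compute the new minimum weight $R'$, and set $v_i=R-R'$. If the new $v_i$ is positive, then $i$ lies in a super arm of weight exactly $R$. Later steps preserve this property, since weights only decrease and the minimum stays at $R$. The final vector therefore satisfies:

(∗) every arm with $v_i>0$ lies in a super arm of minimum weight $R$.

Moreover, $v=p$ on $S$. The left side of (2) thus equals $R+(v([K])-R)/s$. By (∗), $v_i\le R$ for all $i$, which completes part (a). For part (b), it suffices to prove that $v([K])\le\kappa R$.

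*Ideal families.* Let $u\le v$ be $R$ times a convex combination of indicators of minimal cuts. Every super arm has $u$-weight at least $R$. Hence $u=v$ on every super arm of $v$-weight $R$. By (∗), $v=u$, and so $v([K])\le\kappa R$.

To see that paths are ideal, take any weights $v\ge0$ with source–goal distance $R>0$. For $\theta\in[0,R)$, consider the vertices within distance $\theta$ of the source. The edges leaving this set form a cut, and we choose a minimal cut $B_\theta$ among them. By the triangle inequality, an edge $e$ lies in $B_\theta$ for a set of $\theta$ of measure at most $v_e$. Thus $\int_0^R\mathbf 1_{B_\theta}\,d\theta\le v$.

*Matroids.* Here the minimal cuts are the cocircuits. For $\theta\ge0$, let $E_\theta=\{i:v_i>\theta\}$. By the greedy property, $S'\setminus E_\theta$ spans $[K]\setminus E_\theta$ for every minimum-weight basis $S'$. Together with (∗), this shows that no arm of $E_\theta$ is spanned by $S\setminus E_\theta$.

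Each arm of $E_\theta$ therefore lies in the cocircuit $[K]\setminus\operatorname{span}(S\setminus\{j\})$ for some $j\in S\cap E_\theta$. Hence $|E_\theta|\le\kappa|S\cap E_\theta|$. Integrating over $\theta$ gives $v([K])\le\kappa R$.

*Assignments.* For $1\le l\le m$, the edges between $l$ jobs and $n-l+1$ workers form a cut, because only $l-1$ other workers exist. Each of these edges extends to an assignment that avoids the others, so the cut is minimal. Hence $l(n-l+1)\le\kappa$, and in particular $n\le\kappa$.

Linear programming duality gives $x,y\ge0$ with $x_u-y_w\le v_{uw}$ for every job $u$ and worker $w$, and with $\sum_u x_u-\sum_w y_w=R$. By (∗) and complementary slackness, $v_{uw}=(x_u-y_w)_+$. For $\theta\ge0$, let
$$E_\theta=\{(u,w):x_u>\theta\ge y_w\},\qquad k=|\{u:x_u>\theta\}|,\qquad j=|\{w:y_w>\theta\}|.$$
Then $v=\int_0^\infty\mathbf 1_{E_\theta}\,d\theta$ and $R=\int_0^\infty(k-j)\,d\theta$. Every assignment has at least $k-j$ edges in $E_\theta$. So, for almost every $\theta$, every optimal assignment has exactly $k-j$ such edges. In particular $k\ge j$.

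If $E_\theta\ne\emptyset$, then (∗) gives $k>j$, and
$$|E_\theta|=k(n-j)=(j+1)(n-j)+(k-j-1)(n-j)\le\kappa(k-j).$$
The bound $|E_\theta|\le\kappa(k-j)$ also holds when $E_\theta=\emptyset$. Integrating gives $v([K])\le\kappa R$. ∎

**Proof of Proposition 1.** The base arms are the elements of $[m]$ and the pairs from $[m]$. For each $A\subseteq[m]$, the super arm $S_A$ consists of the elements outside $A$ and the pairs inside $A$.

Each triple $\{u,w,\{u,w\}\}$ is a cut. Conversely, a cut whose elements form the set $A$ must meet $S_A$, so it contains such a triple. Hence $\kappa=3$.

Condition (2) is invariant under scaling, so we may give price 1 to elements and price 2 to pairs. We have $|S_A|\ge m-1$ for every $A$. For a pair $e$, we also have $\max\{2g_e,v_e/s\}\ge g_e+v_e/(2s)$. The left side of (2) is therefore at least $m-1+\sum_ev_e/(2s)$. Taking $|A|=1$ and $|A|=2$ gives
$$\min_Sv(S)\le\min\{m-1,\ m-2+\min_ev_e\}.$$
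If some pair has $v_e\le\frac12$, then $\rho\ge1+\frac1{2m}$. Otherwise $\rho\ge1+\frac m{8s}$. At $s=m^2/4$, both bounds equal $1+\frac1{4\sqrt s}$. ∎

### B.3 Proof of Theorem 3 and Corollary 2

Let $p_{i,t}$ be the price at the start of round $t$. Let $d_{i,t}$ be the amount removed from it: all of $p_{i,t}$ if $i\in S_t$, and the markdown of step 4 otherwise. Write $z_{i,t}\in[0,1]$ for the value assigned in step 3, and set $z_{i,t}=0$ for $i\notin S_t$. Then
$$p_{i,t+1}=p_{i,t}-d_{i,t}+z_{i,t}.$$
Since $v_i/s\le p_{i,t}$, we have $0\le d_{i,t}\le p_{i,t}$. Prices therefore stay in $[0,1]$.

Fix thresholds $\lambda\in[0,1]^K$ and a sequence $S_t^*\in\mathcal S_t$. Define
$$D_t=\sum_id_{i,t},\qquad G_t=\sum_i\big[(p_{i,t}-\lambda_i)_+-(p_{i,t}-d_{i,t}-\lambda_i)_+\big].$$
Both lie in $[0,K]$. Let $\mathbb E_t$ denote conditional expectation just before $S_t$ is drawn.

**Lemma 1.** *Whatever values in $[0,1]$ are assigned in step 3,*
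$$\sum_{i,t}z_{i,t}\le K+\sum_tD_t,\qquad \sum_tG_t\le\sum_{i,t}(z_{i,t}-\lambda_i)_+,\qquad \mathbb E_tD_t\le\rho\big(\lambda(S_t^*)+s\,\mathbb E_tG_t\big).$$
*Consequently,*
$$\mathbb E\sum_{i,t}z_{i,t}\le K+\rho\,\mathbb E[Q],\qquad Q:=\sum_i\lambda_iN_i^*+s\sum_{i,t}(z_{i,t}-\lambda_i)_+ .\tag{5}$$

*Proof.* The first inequality follows by telescoping the prices. For each $i$ and $t$, either $p_{i,t}-d_{i,t}=0$ or $z_{i,t}=0$. Hence
$$(p_{i,t+1}-\lambda_i)_+=(p_{i,t}-d_{i,t}-\lambda_i)_++(z_{i,t}-\lambda_i)_+ ,$$
and telescoping gives the second inequality.

For the third, fix $t$ and drop it from the notation. The markdown is chosen so that
$$\mathbb E_td_i=g_ip_i+(v_i/s-g_ip_i)_+=\max\{g_ip_i,\ v_i/s\}.$$
By (2),
$$\mathbb E_tD_t\le\rho\,v(S_t^*)\le\rho\Big(\lambda(S_t^*)+\sum_i(v_i-\lambda_i)_+\Big).$$
The function $\phi(x)=(x-\lambda_i)_+$ is convex with $\phi(0)=0$. So $\phi(rx)\le r\phi(x)$ for $r\in[0,1]$. If $p_i>0$, applying this twice gives
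$$\mathbb E_t\big[\phi(p_i)-\phi(p_i-d_i)\big]\ \ge\ \frac{\mathbb E_td_i}{p_i}\,\phi(p_i)\ \ge\ \frac{v_i}{sp_i}\,\phi(p_i)\ \ge\ \frac{\phi(v_i)}s .$$
If $p_i=0$, the first and last expressions are both zero. Summing over $i$ yields $\sum_i(v_i-\lambda_i)_+\le s\,\mathbb E_tG_t$. ∎

**Choice of thresholds.** Given $s'\ge1$, let $(S_t^*)$ attain $\mathrm{OPT}_{s'}$. Set $\lambda_i=\ell_i(\lceil N_i^*/s'\rceil)$, or $\lambda_i=1$ if $N_i^*=0$. These choices are deterministic. Since $\ell_i$ is non-increasing,
$$\lambda_iN_i^*+s'\int_0^\infty\big(\ell_i(\lceil u\rceil)-\lambda_i\big)_+du=s'\,C_i(N_i^*/s').\tag{6}$$

**Part (a).** Take $s'=s$. Then $\sum_{i,t}z_{i,t}=\mathrm{Loss}$, and (6) gives $Q\le\mathrm{OPT}_s$. Now apply (5).

**Part (b).** Take $s'=s/(1-\varepsilon)$. Let $Y$ be a sum of independent $[0,1]$ variables with mean $m$. The Chernoff and Bernstein inequalities give, with probability at least $1-2e^{-\Lambda}$,
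$$m-\sqrt{2m\Lambda}\le Y\le m+\sqrt{2m\Lambda}+2\Lambda/3 .$$
On this event, $|\sqrt Y-\sqrt m|\le\sqrt{2\Lambda}$.

Regard all outcomes as drawn in advance. Let $\bar\ell_i(n)=\mathbb E\hat\ell_i(n)$ and $w_n=\sqrt{2\Lambda(n)/h}$. Call $(i,n)$ *bad* if $|\hat\ell_i(n)^{1/2}-\bar\ell_i(n)^{1/2}|>w_n$. The total number $Z$ of bad pairs satisfies
$$\mathbb EZ\le K\sum_{n\ge1}2e^{-\Lambda(n)}\le\frac{\delta}{Ks}.$$

The window starts at pull $n-h+1>(1-\varepsilon)n$. So every pair that is not bad satisfies
$$\ell_i(n)-4w_n\sqrt{\ell_i(n)}\ \le\ \big(\sqrt{\ell_i(n)}-2w_n\big)_+^2\ \le\ z_i(n)\ \le\ \bar\ell_i(n)\ \le\ \ell_i(\lceil(1-\varepsilon)n\rceil).$$

Sum the lower bound over all pulls. We have $w_n^2\le2\Lambda(T)/(\varepsilon n)$ for $n\le T$, and $\sum_{n\le T}1/n\le\ln(eT)$. Cauchy–Schwarz then gives
$$\mathrm{Loss}\le\sum_{i,t}z_{i,t}+Z+\sqrt{\beta\,\mathrm{Loss}}.\tag{7}$$

For the upper bound, monotonicity and a change of variable give
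$$\sum_{n\ge1}\big(\ell_i(\lceil(1-\varepsilon)n\rceil)-\lambda_i\big)_+\le\frac1{1-\varepsilon}\int_0^\infty\big(\ell_i(\lceil u\rceil)-\lambda_i\big)_+du .$$
Each bad pair contributes at most one to $\sum_{i,t}(z_{i,t}-\lambda_i)_+$. By (6),
$$Q\le\mathrm{OPT}_{s'}+sZ.\tag{8}$$

Combine (5), (7) and (8) with Jensen's inequality and the bound $(1+\rho s)\mathbb EZ\le2$. This proves (4). The second claim follows from (1) and $\sqrt{\beta x}\le\varepsilon x+\beta/(4\varepsilon)$.

**Part (c).** For adapted variables $\xi_t\in[0,1]$ and any real $\eta$, the process $\exp\big(\sum_t[\eta\xi_t-(e^\eta-1)\mathbb E_t\xi_t]\big)$ is a supermartingale. Apply this to $D_t/K$ with $\eta=\varepsilon$, and to $G_t/K$ with $\eta=-\varepsilon$. Put $M=K\ln(1/\delta)/\varepsilon$. By Markov's inequality, with probability at least $1-3\delta$ we have $Z=0$ and
$$\sum_tD_t\le(1+\varepsilon)\sum_t\mathbb E_tD_t+M,\qquad(1-\varepsilon)\sum_t\mathbb E_tG_t\le\sum_tG_t+M .$$
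On this event, the three inequalities of Lemma 1, together with (7) and (8), give
$$(1-\varepsilon)\,\mathrm{Loss}\le K+\frac\beta{4\varepsilon}+M+\frac{1+\varepsilon}{1-\varepsilon}\,\rho\,(\mathrm{OPT}_{s'}+sM).$$
The claim follows from (1) and $\rho\le K$. ∎

**Proof of Corollary 2.** Fix an integer $n\ge0$. On $[n,n+1]$, the function $x\,\ell_i(n+1)-(1-b)C_i(x)$ is non-decreasing. It is non-negative at $x=n$ by the definition of $\mathcal P_b$. Hence $C_i(x)/x^{1-b}$ is non-decreasing, and so $\mathrm{OPT}_s\le s^b\,\mathrm{OPT}$.

Apply Theorem 3(b) with $s=\kappa$ and $\rho=2-1/\kappa$. Since $(1-\varepsilon)^2\ge1-1/(2\kappa)$, we have $(1-\varepsilon)^{-2}\rho\le2$. ∎

### B.4 Proof of Theorem 4

Let $0<\rho<\rho_s(\mathcal S)$, and choose $p$ with no $\rho$-certificate. By compactness, there is $\xi>0$ such that the left side of (2) exceeds the right side by at least $\xi$ for every $(q,v)$.

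Suppose that $\rho$ is achievable with high probability. Fix $T$, and take the policy for $\delta=\frac12(T+1)^{-K}$. Run it on the noiseless instance $\ell_i\equiv p_i$. There are at most $(T+1)^K$ final count vectors, so some vector $(n_i)$ has probability at least $2\delta$.

Consider the instance with $\ell_i(k)=p_i$ for $k\le n_i$ and $\ell_i(k)=0$ for $k>n_i$. A run that ends with counts $(n_i)$ observes no difference between the two instances. These counts therefore still have probability at least $2\delta$.

Put $g_i=n_i/T$ and $v_i=p_i\min\{1,sg_i\}$. The vector $g$ consists of the marginals of a distribution on $\mathcal S$, and $v_i/s\le g_ip_i$. In the new instance, $sC_i(T/s)=Tv_i$. Constant policies thus show that $\mathrm{OPT}_s\le T\min_Sv(S)$. With probability at least $2\delta$,
$$\mathrm{Loss}=T\sum_i\max\{g_ip_i,\ v_i/s\}\ \ge\ \rho\,\mathrm{OPT}_s+\xi T .$$
Since $a(T/\delta)=T^{o(1)}$, this is a contradiction for large $T$. ∎

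### B.5 Proof of Theorem 5

Fix $\alpha\in[\max\{\frac12,c-1\},1)$. Let $F(n)=\sum_{k\le n}k^{-\alpha}$ and $\theta=(1+\alpha)/(2\alpha)\le\frac32$.

**Curves.** We use constant losses, the curve $k^{-\alpha}$, and the curves $\ell^{(n)}$ that leave it along its tangent at $n$:
$$\ell^{(n)}(k)=\begin{cases}k^{-\alpha},&k\le n,\\ n^{-\alpha}\big(1-\alpha(k-n)/n\big)_+,&k>n.\end{cases}$$
All of these are convex and non-increasing. Since $\ell^{(n)}$ vanishes from $3n$ on, every decrement at $k$ is at most $9(k+1)^{-1-\alpha}$. Dividing all losses by 9 therefore gives instances in $\mathcal A_c$. This scales $\mathrm{Loss}$ and $\mathrm{OPT}_s$ equally, so we omit the factor.

Since $n^{1-\alpha}\le(1-\alpha)F(n)+1$,
$$\sum_{k\ge1}\ell^{(n)}(k)\le F(n)+\frac{n^{1-\alpha}}{2\alpha}\le\theta F(n)+1.\tag{9}$$

**Base instance.** Suppose that a policy achieves $\rho$ in expectation. Label the arms of $B$ as $1,\dots,\kappa$. Take a large $Y$ and let $m=\lceil Y^{1/(1-\alpha)}\rceil$, so that $F(m)\ge Y$. Arm 1 has constant loss $1/m$. The other arms of $B$ follow $k^{-\alpha}$. Arms outside $B$ have zero loss.

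For $u\in(0,Y]$, let $T(u)=\lceil um\rceil+\kappa m$. Every round pulls an arm of $B$. So by round $T(u)$, either arm 1 has accumulated loss $u$, or another arm of $B$ has $m$ pulls and the total loss is at least $Y$. In particular, the total loss reaches $Y$ by round $T(Y)$.

Lay the losses of the successive pulls of this base run end to end on $[0,\infty)$, ordering the pulls within a round by arm index. For $y\le Y$, let $y_j(y)$ be the length of the part of $[0,y]$ that belongs to arm $j$. Then $\sum_jy_j(y)=y$. Let
$$\tau_j(u)=\text{the measure of }\{y\in[0,Y]:y_j(y)<u\}.$$
Once arm $j$ has accumulated loss $u$, or the total has reached $Y$, the total loss is at least $\tau_j(u)$.

**Arm 1.** At horizon $T(u)$, we have $\mathrm{Loss}\ge\tau_1(u)$. Playing $S^1$ shows that $\mathrm{OPT}_s\le T(u)/m\le u+\kappa+1$. Hence
$$\mathbb E\tau_1(u)\le\rho u+A,\qquad A:=\rho(\kappa+1+3s)+a(T(Y)).$$
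Since $T(Y)$ is polynomial in $Y$, we have $A=o(Y)$.

**Arms $j\ge2$.** Let $n$ be the least integer with $F(n)\ge u$, so that $F(n)\le u+1$. Replace the curve of arm $j$ by $\ell^{(n)}$, and use the horizon $T(Y)$. With the same internal randomness, the new run agrees with the base run through the round of the $n$-th pull of $j$. If that pull does not occur by round $T(Y)$, the runs agree throughout. In both cases $\mathrm{Loss}\ge\tau_j(u)$.

By (9), playing $S^j$ shows that $\mathrm{OPT}_s\le s(\theta u+3)$. Hence
$$\mathbb E\tau_j(u)\le\rho s\theta u+A .$$

**Combining the bounds.** Let $r_1=\rho$ and $r_j=\rho s\theta$ for $j\ge2$. Put $W=\sum_j1/r_j$ and $w_j=1/(Wr_j)$, so that $\sum_jw_j=1$. On every run,
$$\sum_j\int_0^{w_jY}\tau_j(u)\,du=\int_0^Y\sum_j\big(w_jY-y_j(y)\big)_+dy\ \ge\ \int_0^Y(Y-y)\,dy=\frac{Y^2}2 .$$
The expectation of the left side is at most
$$\sum_j\Big(\frac{r_jw_j^2Y^2}2+Aw_jY\Big)=\frac{Y^2}{2W}+AY .$$
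Letting $Y\to\infty$ gives $W\le1$, that is, $\rho\ge1+(\kappa-1)/(s\theta)$. Finally let $\alpha\to1$, so that $\theta\to1$. ∎

### B.6 Proof of Theorem 6

Let $f(1)=1$, $f(n+1)=(1-b/n)f(n)$ and $F(n)=\sum_{k\le n}f(k)$. Induction gives $nf(n+1)=(1-b)F(n)$. Hence
$$F(n)=\prod_{k<n}\Big(1+\frac{1-b}k\Big)\sim\frac{n^{1-b}}{\Gamma(2-b)}.$$
Fix a large $m$. The curve $f$ meets the condition of $\mathcal P_b$ with equality. The flattened curve $f(\min\{n,m+1\})$ also meets it, because its running average is non-increasing.

In the base instance, the arms of $B$ follow the flattened curve and all other arms have zero loss. Instance $j\in B$ is the same, except that arm $j$ follows $f$. Let $T=\lceil\kappa m/(1-b)\rceil$. Every round of the base run costs at least $f(m+1)=(1-b)F(m)/m$, so its total loss is at least $\kappa F(m)$.

Rank the arms of $B$ by the round of their $m$-th pull in the base run. Break ties arbitrarily, and put last the arms with fewer than $m$ pulls by round $T$. Suppose that $j$ has rank $k$, and consider the run on instance $j$ with the same internal randomness.

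- If $j$ reaches $m$ pulls, the two runs agree through that round. By then $k$ arms have each cost at least $F(m)$.
- Otherwise, the two runs agree throughout.

In both cases the loss on instance $j$ is at least $kF(m)$. Averaging over $j$, some instance has $\mathbb E[\mathrm{Loss}]\ge\kappa F(m)/2$. Playing $S^j$ on that instance gives
$$\mathrm{OPT}\le F(T)=(1+o(1))\Big(\frac\kappa{1-b}\Big)^{1-b}F(m)\le(1+o(1))\,e^{1/e}\kappa^{1-b}F(m).$$
Since $F(m)=\Theta(T^{1-b})$, the term $a(T)$ is negligible as $m\to\infty$. Thus $\rho\ge\kappa^b/(2e^{1/e})>\kappa^b/3$. ∎

### B.7 Proof of Corollary 3 and Theorem 7

For a fixed family, let $V=\min_S\sum_{i\in S}C_i(T)$, attained by $S^*$. Concavity of $C_i$ gives
$$C_i(N)\ge(N/T)\,C_i(T)\qquad(N\le T).\tag{10}$$
Summing over arms shows that $\mathrm{OPT}=V$. This recovers the optimality of constant policies for additive rewards (Song et al., 2026).

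**Corollary 3.** A $c$-saturating arm has $\ell_i(\lceil u\rceil)-\ell_i(\infty)\le u^{1-c}/(c-1)$. For every $r\ge1$, it therefore satisfies
$$0\le r\,C_i(T/r)-T\ell_i(\infty)\le\frac{r^{c-1}T^{2-c}}{(c-1)(2-c)} .$$
In part (a), this gives $\mathrm{OPT}=O(LT^{2-c})$. Theorem 3(b) with $\rho=\kappa$ then proves the claim.

In part (b), it gives $\mathrm{OPT}_{2s}-\mathrm{OPT}=O(Ls^{c-1}T^{2-c})$. Both $\mathrm{Loss}$ and $\mathrm{OPT}_{2s}$ are at most $LT$. So (4) yields
$$\mathrm{Reg}\le\frac{\kappa-1}sLT+(\mathrm{OPT}_{2s}-\mathrm{OPT})+K+2+\sqrt{\beta LT},$$
which is the stated bound. ∎

**Theorem 7, upper bound.** Run CRPD with $s=1$ and the cut-raising certifier. In step 3, assign price 1 to the arm that failed, if there is one, and price 0 to the other arms of $S_t$. Then $\sum_{i,t}z_{i,t}$ is the number of failed rounds.

Apply (5) with $S_t^*=S^*$, with $\lambda=0$ on $S^*$ and $\lambda=1$ elsewhere. Then $Q$ counts the failures of arms in $S^*$. Each arm is pulled at most $T$ times, so $\mathbb E[Q]\le V$. The learner therefore fails in at most $\kappa V+K$ rounds in expectation.

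A failed round contains exactly one failed pull. The expected number of failed rounds of any policy thus equals $\mathbb E\sum_iC_i(N_{i,T})$. Each successful round pulls an entire super arm, so (10) gives
$$F^*\ge(1-F^*/T)\,V.$$
If $F^*\le T/(\kappa+1)$, this implies $\kappa V\le(\kappa+1)F^*$. Otherwise the number of failed rounds is at most $T<(\kappa+1)F^*$.

**Theorem 7, lower bound.** Use the unscaled curves of Appendix B.5 as failure probabilities, with $s=1$. Define $y_j$ and $\tau_j$ from the mean losses of the pulls that actually occur. The expected number of failed rounds equals $\mathbb E[\mathrm{Loss}]$, and the three properties used in that proof still hold:

- Every round pulls an arm of $B$, because arms outside $B$ never fail.
- Playing $S^j$ in every round causes $C_j(T)$ failures in expectation.
- The base and modified runs agree through the round of the $n$-th pull of arm $j$, when they share the outcomes of all unmodified pulls.

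The same calculation therefore gives $\rho\ge\kappa$. ∎
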